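# Sharp size thresholds for flat solution sets of nonsmooth semi-infinite programming problems on symmetric Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the solution set of a nonsmooth semi-infinite programming problem with geodesic pseudoconvex data can be when its constraints are binding. Let $S$ be a compact convex set with nonempty interior in a maximal flat of a non-flat symmetric Hadamard manifold. We attach to $S$ an explicit number $\tau$, computed from the roots. If $\tau>1$, then $S$ is the solution set of a binding problem satisfying the Guignard constraint qualification. If $\tau<1$, no binding problem has all points of $S$ as solutions. The case $\tau=1$, which occurs for at most one dilate of $S$, is left open. For example, among positive definite matrices of order $n\ge3$, the diagonal matrices with entries in $[1,\kappa]$ form the solution set of a binding problem if $1<\kappa<e^{\pi}$, and do not if $\kappa>e^{\pi}$.

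**Mathematics Subject Classification.** 90C34, 90C26, 53C35, 52A55.

**Keywords.** Semi-infinite programming, geodesic pseudoconvexity, solution set, symmetric space, maximal flat.

## 1. Introduction

A long line of work describes all solutions of an optimization problem in terms of one of them. Mangasarian [13] and Burke and Ferris [7] did this for convex programs, and Zhao and Yang [18] for nonsmooth pseudoconvex programs. Barani and Hosseini [3] and Tung *et al.* [16] obtained versions on Riemannian manifolds. Upadhyay and Sain [17] treated nonsmooth semi-infinite programming problems (NSIP) with geodesic pseudoconvex data on Hadamard manifolds.

These results do not say how large the set they describe can be. Every nonempty closed convex set minimizes its own distance function, so the question concerns *binding* problems, whose optimal value exceeds the unconstrained infimum. In Euclidean space there is no limit, since any compact convex subset of a hyperplane occurs. One might expect the same in nonpositive curvature, where there are no conjugate points. We show that there can be a finite limit, and we compute it for flat sets in symmetric spaces.

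The closest earlier work is geometric, because the solution set of a binding problem lies in the boundary of a convex body. Lytchak and Petrunin [12] proved that the tangent cones of a convex set are parallel along a geodesic in it and are constrained by the Jacobi operator. Qiu [15] constructed, under curvature hypotheses, convex bodies whose boundary contains a sufficiently short segment, and also metrics admitting no boundary segment. These results are local and give no critical size. Kleiner and Leeb [11] proved a global rigidity theorem in higher rank, for convex sets with a Zariski dense stabilizer.

Our result is as follows. Let $H$ be a non-flat symmetric Hadamard manifold, with maximal flat $\exp_o\mathfrak a$ and restricted roots $\Delta$. Let $\Sigma\subset\mathfrak a$ be compact and convex with nonempty interior. For $\alpha,\beta\in\Delta$ put

$$
\omega_\alpha(\beta)=\min_{X\in\Sigma-\Sigma}\frac{\pi^2+\beta(X)^2}{\pi^2+\alpha(X)^2},\qquad
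\tau_\alpha=\min_{\substack{\alpha=\beta_1+\dots+\beta_k\\ k\ge2,\ \beta_i\in\Delta}}\ \sum_{i=1}^k\omega_\alpha(\beta_i),\qquad
\tau(\Sigma)=\max_{\alpha\in\Delta}\tau_\alpha. \tag{1}
$$

1. If $\tau(\Sigma)<1$, then $S=\exp_o\Sigma$ is not contained in the solution set of any binding (NSIP). No smoothness or constraint qualification is assumed (Theorem 3.7).
2. If $\tau(\Sigma)>1$, then $S$ is exactly the solution set of a binding (NSIP) with one constraint and a Slater point (Theorem 4.3).
3. If $H$ has no rank-one factor, the dilates of $\Sigma$ pass from the second case to the first at a single finite scale. If $H$ has a rank-one factor, the second case always holds (Corollary 4.4).

To the best of my knowledge, neither the threshold nor the existence of a finite bound has appeared before. The number $\pi$ enters through Birkhoff's curve shortening [5], which damps the root space of $\beta$ along a chord $X$ at the rate $\pi^2+\beta(X)^2$. We compare these rates by weighted dilations, a device borrowed from sub-Riemannian geometry [4].

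Section 2 collects the preliminaries. Section 3 proves the necessary condition. Section 4 proves the sufficient condition and computes examples, and Section 5 lists what remains open.

## 2. Notations and mathematical preliminaries

Throughout, *convex* means geodesic convex, and a *convex body* is a closed convex set with nonempty interior. A locally Lipschitz function $\phi:H\to\mathbb R$, with Clarke subdifferential $\partial_c\phi$, is *pseudoconvex* if

$$\phi(q)<\phi(p)\ \Longrightarrow\ \langle\xi,\exp_p^{-1}q\rangle<0\quad\forall\xi\in\partial_c\phi(p).$$

Such a function has convex sublevel sets [8]. As in [17], we consider

$$\text{(NSIP)}\qquad \min\ \phi(p)\quad\text{subject to}\quad\psi_l(p)\le0,\ \ l\in A,$$

where $A$ is any index set and $\phi,\psi_l$ are pseudoconvex. The Guignard constraint qualification (GCQ) holds at a feasible point if the active subgradients generate a closed convex cone whose polar lies in the closed convex hull of the contingent cone of the feasible set.

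**Definition 2.1.** (NSIP) is *binding* if its optimal value is larger than $\inf_H\phi$.

**Lemma 2.2.** *If $\phi$ is pseudoconvex and $c>\inf_H\phi$, then $B=\{\phi\le c\}$ is a convex body and $\{\phi=c\}\subset\partial B$.*

*Proof.* The set $B$ is closed and convex, and it contains the nonempty open set $\{\phi<c\}$. An interior point $p$ of $B$ with $\phi(p)=c$ would be a local maximizer. Then $0\in\partial_c\phi(p)$, so $p$ would be a global minimizer, a contradiction. □

**The matrix model.** From now on $H$ is a non-flat symmetric Hadamard manifold; a Euclidean factor is allowed. We use standard facts from [6, Ch. II.10] and [10]. There is a reductive Lie algebra $\mathfrak g$ of real matrices, closed under transposition and with symmetric part $\mathfrak p$, such that

$$H=\{e^{2z}:z\in\mathfrak p\},\qquad o=I,\qquad \exp_oz=e^{2z}.$$

Geodesics solve $\ddot P=\dot PP^{-1}\dot P$. Along a geodesic from $o$ with velocity $X$, the Jacobi equation in a parallel frame is $\ddot J=[X,[X,J]]$.

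Let $\mathfrak a\subset\mathfrak p$ be maximal abelian, with roots $\Delta$ and root spaces $\mathfrak g_\beta$. Put $\mathfrak p_0=\mathfrak a$ and $\mathfrak p_\beta=\mathfrak p_{-\beta}=\{E+E^T:E\in\mathfrak g_\beta\}$. These spaces decompose $\mathfrak p$ orthogonally, and $[X,[X,\cdot]]=\beta(X)^2$ on $\mathfrak p_\beta$ for $X\in\mathfrak a$. The *$\beta$-component* $z_\beta$ of $z$ is its projection to $\mathfrak p_\beta$. Tangent spaces along $F=\exp_o\mathfrak a$ are identified with $\mathfrak p$ by parallel transport in $F$.

We fix a compact convex set $\Sigma\subset\mathfrak a$ with nonempty interior and put $S=\exp_o\Sigma$. The numbers (1) are unchanged by translations of $\Sigma$, and $0<\omega_\alpha(\beta)\le1=\omega_\alpha(\alpha)$.

**Lemma 2.3.** *Let $\beta,\gamma,\delta\in\Delta$.*

(a) *If $\langle\delta,\gamma\rangle>0$ and $\delta\ne\gamma$, then $\delta-\gamma\in\Delta$.*

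(b) *For $Y\in\mathfrak p_\gamma$, the submanifold $\exp_o(\mathfrak a+\mathbb RY)$ is totally geodesic.*

(c) *If $\delta=\beta+\gamma$, the vectors $[X,[Y,W]]_\delta$ with $X\in\mathfrak a$, $Y\in\mathfrak p_\gamma$, $W\in\mathfrak p_\beta$ span $\mathfrak p_\delta$.*

*Proof.* Part (a) holds in every root system. For (b), write $Y=E+E^T$ with $E\in\mathfrak g_\gamma$. Since $[E,E^T]\in\mathfrak a$, the space $\mathfrak a+\mathbb RY$ is a Lie triple system.

For (c), write also $W=E'+E'^T$ with $E'\in\mathfrak g_\beta$. The vector in question is $\delta(X)\big([E,E']+[E,E']^T\big)$, so it suffices to show $[\mathfrak g_\gamma,\mathfrak g_\beta]=\mathfrak g_\delta$. By symmetry we may assume $\langle\delta,\gamma\rangle>0$. For $E\neq0$, the space $\mathfrak g_\delta$ then has positive weight for the $\mathfrak{sl}_2$ generated by $E$ and $E^T$. Hence $\operatorname{ad}E$ maps $\mathfrak g_{\delta-\gamma}$ onto $\mathfrak g_\delta$. □

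Let $m_t(z,z')\in\mathfrak p$ be the normal coordinate of the point at parameter $t\in[0,1]$ on the segment from $\exp_oz$ to $\exp_oz'$, and write $m=m_{1/2}$. A *word* is a map $\mathfrak p^r\to\mathfrak p$ built from its variables and from constants in $\Sigma$ by finitely many operations $m_t$.

We also use the Fermi coordinates $(x,y)\in\mathfrak a\times\mathfrak a^\perp\mapsto e^xe^{2y}e^x$. In them the geodesic equation reads $(\ddot x,\ddot y)=G(y;\dot x,\dot y)$. It does not involve $x$, because translations in $x$ are isometries.

**Lemma 2.4.** *Expand a word, or the map $G$, in a Taylor series at $0$. A monomial in variables from $\mathfrak p_{\beta_1},\dots,\mathfrak p_{\beta_k}$, where $\beta_i\in\Delta\cup\{0\}$, can occur in the $\delta$-component only if $\delta=\pm\beta_1\pm\dots\pm\beta_k$ for some choice of signs.*

*Proof.* The formula $m_t(z,z')=\frac12\log\big(e^{2z}(e^{-2z}e^{2z'})^t\big)$ extends analytically to all matrices near $\mathfrak p\times\mathfrak p$, and it commutes with conjugation. Hence a word extends to an analytic map near $0$ that commutes with conjugation by $e^X$, for small $X\in\mathfrak a$.

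The same holds for $G$. Indeed, let $x$ range over the matrices commuting with $\mathfrak a$, and $y$ over the sum of the other weight spaces of $\mathfrak a$ in the space of all matrices. Then $e^xe^{2y}e^x$ is an equivariant chart near $I$, and the equation $\ddot P=\dot PP^{-1}\dot P$ is invariant under conjugation.

Equivariant multilinear maps add weights. Since $\mathfrak p_\beta\subset\mathfrak g_\beta+\mathfrak g_{-\beta}$, the claim follows. □

## 3. Necessary conditions for solution sets of (NSIP)

In Lemmas 3.1–3.6 we assume that $0\in\operatorname{int}\Sigma$ and that $B\supset S$ is a convex body with $o\in\partial B$. We identify $H$ with $\mathfrak p$ through $\exp_o$. Then $B$ is star-shaped about $0$, and every word maps $B^r$ into $B$.

For $x,x'\in\mathfrak a$ and $a=\delta(x'-x)$, the Jacobi equation shows that the differential of $m_t$ at $(x,x')$ acts on $\delta$-components, in the parallel frame, by

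$$(J,J')\mapsto\frac{\sinh((1-t)a)\,J+\sinh(ta)\,J'}{\sinh a}, \tag{2}$$

read as a limit when $a=0$. So if a one-variable word fixes $0$, its differential at $0$ is a scalar $\lambda_\delta$ on each $\mathfrak p_\delta$, $\delta\in\Delta\cup\{0\}$. We call these scalars its *multipliers*.

For small $X\in\mathfrak a$ define the words

$$\Psi_X(z,z')=m\big(m(z,2X),\,m(z',-2X)\big),\qquad \Theta_X(z)=\Psi_X(z,0).$$

Both fix $0$. Let $b_X(z,z')$ be the Taylor term of $\Psi_X$ of degree one in each of $z$ and $z'$.

**Lemma 3.1.** *The multipliers of $\Theta_X$ are $(2\cosh\delta(X))^{-2}$. Moreover,*

$$b_{-X}=-b_X,\qquad b_X(z,z')=-\tfrac1{16}[X,[z,z']]+O(|X|^3).$$

*Proof.* The first claim follows from (2). The geodesic symmetry at $o$ shows that $m$ is odd, which gives $b_{-X}=-b_X$.

The map $m$ is symmetric and $m(u,0)=u/2$. The Jacobi equation gives $\partial_vm(u,0)=\operatorname{ad}u/(2\sinh\operatorname{ad}u)$. Therefore

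$$m(u,v)=\tfrac12(u+v)-\tfrac1{12}\big([u,[u,v]]+[v,[v,u]]\big)+\text{terms of order}\ge5.$$

Substitute $u=z/2+X+\cdots$ and $v=z'/2-X+\cdots$. The part that is trilinear in $(X,z,z')$ is

$$-\tfrac1{48}\big([z,[X,z']]+[[X,z],z']+2[X,[z,z']]\big)=-\tfrac1{16}[X,[z,z']].\qquad\square$$

The next lemma uses midpoints in the manner of the key lemma of [12].

**Lemma 3.2.** *There are a root $\alpha$ and a unit vector $\nu\in\mathfrak p_\alpha$ with $\langle\nu,z\rangle\ge0$ for all $z\in B$.*

*Proof.* Let $\mathcal N$ be the closed cone of all vectors satisfying this inequality. Projecting onto $B$ exterior points that converge to $o$ shows that $\mathcal N\ne\{0\}$. Since $0\in\operatorname{int}\Sigma$, we have $\mathcal N\subset\mathfrak a^\perp$.

For $z\in B$ and small $t>0$ we have $\Theta_X(tz)\in B$. Hence the self-adjoint map $d\Theta_X(0)$ preserves $\mathcal N$. For generic $X$ it has distinct eigenvalues on distinct spaces $\mathfrak p_\delta$. Its normalized powers, applied to a nonzero element of $\mathcal N$, converge to the required vector. □

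Fix these $\alpha$ and $\nu$. Write $\omega=\omega_\alpha$ and $\rho_X(\delta)=\pi^2+\delta(X)^2$.

**Lemma 3.3.** *For $X\in\Sigma-\Sigma$ there are one-variable words $\Phi_{X,T}$, $T>0$, fixing $0$, whose multipliers are positive and satisfy $-T^{-1}\log\lambda_\delta\to\rho_X(\delta)$ as $T\to\infty$.*

*Proof.* First let $X=x'-x$ with $x,x'\in t\Sigma$ and $0<t<1$. Fix $N\ge3$ and put $x_i=x+iX/N$. Build a word in $z$ in three stages.

1. Put $z_0=x$, $z_N=x'$, and $z_i=m_t(z,x_i/t)$ for $0<i<N$.
2. Repeat $k$ times: replace simultaneously each $z_i$, $0<i<N$, by $m(z_{i-1},z_{i+1})$.
3. Output $m_{t'}(z_1,x'')$, where $x''\in\Sigma$ and $0<t'<1$ satisfy $(1-t')x_1+t'x''=0$.

For $z=0$ we have $z_i=x_i$ throughout, so the word fixes $0$. By (2), stages 1 and 3 contribute positive factors independent of $k$. Each repetition in stage 2 acts on $\delta$-components by

$$J_i\mapsto\frac{J_{i-1}+J_{i+1}}{2\cosh(\delta(X)/N)},\qquad J_0=J_N=0.$$

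This map preserves the componentwise order and has the positive eigenvector $(\sin(i\pi/N))_i$. Hence $\lambda_\delta$ lies between two positive constant multiples of $\big(\cos(\pi/N)/\cosh(\delta(X)/N)\big)^k$.

With $k=\lfloor2N^2T\rfloor$ we obtain

$$\lim_{T\to\infty}-T^{-1}\log\lambda_\delta=2N^2\log\frac{\cosh(\delta(X)/N)}{\cos(\pi/N)}.$$

The right side tends to $\rho_X(\delta)$ as $N\to\infty$. A diagonal argument, with $N\to\infty$ and $t\to1$, completes the proof. □

For each root $\beta$ fix a small $X_\beta=X_{-\beta}\in\mathfrak a$ such that

$$|\delta(X_\beta)|>|\beta(X_\beta)|\ \text{ for all roots }\delta\ne\pm\beta,\pm\beta/2,\qquad \beta(X_\beta)=0\ \text{ if }\beta/2\in\Delta. \tag{3}$$

A generic point of $\ker\beta$ works, after a slight perturbation when $2\beta\in\Delta$.

**In the next three lemmas we assume $\tau_\alpha<1$.**

**Lemma 3.4.** *There are one-variable words $\Phi_\beta=\Phi_{-\beta}$, $\beta\in\Delta$, fixing $0$ and with positive multipliers $\lambda^\beta_\delta$, such that the numbers $c(\beta)=-\log\lambda^\beta_\beta$ are positive and:*

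(i) *$\lambda^\beta_0<1$, and $\lambda^\beta_\delta<e^{-c(\delta)}$ for all roots $\delta\ne\pm\beta$;*

(ii) *$\alpha=\beta_1+\dots+\beta_k$ for some roots with $\sum c(\beta_i)<c(\alpha)$.*

*Proof.* Let $Z_\beta\in\Sigma-\Sigma$ attain the minimum defining $\omega(\beta)$. Put $\varepsilon_\beta=\varepsilon+\varepsilon^2$ if $\beta/2\in\Delta$, and $\varepsilon_\beta=\varepsilon$ otherwise. Define

$$\rho^\beta(\delta)=\frac{\rho_{Z_\beta}(\delta)}{\rho_{Z_\beta}(\alpha)}+\varepsilon_\beta\,\frac{\rho_{X_\beta}(\delta)}{\rho_{X_\beta}(\beta)}>0.$$

Then $\rho^\beta(\beta)=\omega(\beta)+\varepsilon_\beta$. For any root $\delta$, the first summand is at least $\omega(\delta)$. For small $\varepsilon>0$ and $\delta\neq\pm\beta$, the second summand exceeds $\varepsilon_\delta$, by (3). Thus $\rho^\beta(\delta)>\rho^\delta(\delta)$.

Since $\tau_\alpha<1=\omega(\alpha)$, for small $\varepsilon$ some decomposition of $\alpha$ has $\sum\rho^{\beta_i}(\beta_i)<\rho^\alpha(\alpha)$.

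Composing two words from Lemma 3.3 gives words with $-T^{-1}\log\lambda^\beta_\delta\to\rho^\beta(\delta)$. The finitely many strict inequalities above persist for large $T$. □

For $\delta\in\Delta$, let $\sigma(\delta)$ be the minimum of $\sum c(\beta_i)$ over all decompositions $\delta=\beta_1+\dots+\beta_k$ into roots, with $k\ge1$. Put $\sigma(0)=0$. Call a root $\gamma$ *basic* if $\sigma(\gamma)=c(\gamma)$. By Lemma 3.4(ii), $\alpha$ is not basic.

All terms of a minimal decomposition of a root $\delta$ are basic, and one of them has positive inner product with $\delta$. By Lemma 2.3(a), every non-basic root can therefore be written as

$$\delta=\beta+\gamma,\qquad\beta\in\Delta,\quad\gamma\text{ basic},\quad\sigma(\delta)=\sigma(\beta)+\sigma(\gamma). \tag{4}$$

Let $D$ be the linear map equal to $e^{-\sigma(\delta)}$ on $\mathfrak p_\delta$, and define

$$C=\{Y\in\mathfrak a^\perp:\ D^{-k}w_k\to Y\text{ for some sequence }w_k\in B\}.$$

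This set is star-shaped about $0$, and $\langle\nu,\cdot\rangle\ge0$ on it.

Give a variable from $\mathfrak p_\beta$ the weight $\sigma(\beta)$, and let $\Psi$ be a word fixing $0$. By Lemma 2.4, every monomial in the $\delta$-component of $\Psi$ has weight at least $\sigma(\delta)$. Call the monomial *tight* if equality holds.

The Taylor coefficients of $D^{-k}\Psi D^k$ are thus dominated by those of $\Psi$. Near $0$ these maps converge uniformly to the sum $\Psi^\infty$ of the tight monomials. Tight monomials in the $0$-component involve only variables from $\mathfrak a$. Consequently,

$$\Psi^\infty\text{ maps tuples of sufficiently small elements of }C\text{ into }C. \tag{5}$$

**Lemma 3.5.** *If $\gamma$ is basic, then $C\cap\mathfrak p_\gamma$ spans $\mathfrak p_\gamma$.*

*Proof.* For small $z\in B$, let $w_k\in B$ be the $k$-th iterate of $z$ under $\Phi_\gamma$, and put $\zeta_k=D^{-k}w_k$. Then

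$$\zeta_{k+1}=L\zeta_k+R_k(\zeta_k),\qquad L=D^{-1}d\Phi_\gamma(0),$$

where $R_k$ is the nonlinear part of $D^{-k-1}\Phi_\gamma D^k$. The map $L$ is the identity on $\mathfrak p_\gamma$. By Lemma 3.4(i) and $\sigma\le c$, it has norm $\mu<1$ on $\mathfrak p_\gamma^\perp$.

Write $\zeta=\zeta'+\zeta''$ with $\zeta'=\zeta_\gamma$. Domination of the coefficients gives $|R_k(\zeta)-R_k(\zeta')|\le M|\zeta||\zeta''|$ near $0$, with $M$ independent of $k$. By Lemma 2.3(b), $\Phi_\gamma$ maps $\mathfrak p_\gamma$ into $\mathfrak a+\mathfrak p_\gamma$. After increasing $M$, this gives $|R_k(\zeta')|\le Me^{-k\sigma(\gamma)}|\zeta|^2$.

Fix $\vartheta$ with $\max\{\mu,e^{-\sigma(\gamma)}\}<\vartheta<1$. Take $z$ so small that $12M|z|\le\min\{\vartheta-\mu,1-\vartheta\}$ and that the estimates above hold for $|\zeta|\le3|z|$. Induction on $k$ yields

$$|\zeta_k|\le3|z|,\qquad|\zeta_k''|\le\vartheta^k|z|,\qquad|R_k(\zeta_k)|\le12M\vartheta^k|z|^2.$$

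Hence $\zeta_k$ converges to an element $z_\gamma+O(|z|^2)$ of $C\cap\mathfrak p_\gamma$.

Replace $z$ by $tz$, divide by $t$, and let $t\to0$. This shows that the span of $C\cap\mathfrak p_\gamma$ contains $z_\gamma$ for every $z\in B$. Since $B$ has interior points, the lemma follows. □

**Lemma 3.6.** (a) *The closure $K$ of $\mathbb R_+C$ is invariant under the orthogonal projection $P_\beta$ onto $\mathfrak p_\beta+\mathfrak p_{\beta/2}$, for every root $\beta$. Here $\mathfrak p_{\beta/2}=0$ if $\beta/2\notin\Delta$.*

(b) *The set $C$ spans $\mathfrak a^\perp$.*

*Proof.* (a) Linear terms are tight, so differentiating (5) shows that $d\Theta_X(0)$ preserves $K$. For $X=X_\beta$, the normalized powers of this map on $\mathfrak a^\perp$ converge to $P_\beta$, by (3) and Lemma 3.1.

(b) Let $V$ be the span of $C$. It is invariant under $d\Theta_X(0)$ for generic small $X$, so it contains the components of its elements. We prove $\mathfrak p_\delta\subset V$ by induction on $\sigma(\delta)$.

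Lemma 3.5 covers basic roots. Otherwise write $\delta$ as in (4), so that $\mathfrak p_\beta,\mathfrak p_\gamma\subset V$. For $Y,W\in C$, take the mixed derivative of $\Psi_X^\infty(sY,tW)$ at $s=t=0$. By (5), the tight part of $b_X$ maps $C\times C$, hence $V\times V$, into $V$.

For $Y\in\mathfrak p_\gamma$ and $W\in\mathfrak p_\beta$, the term $b_X(Y,W)_\delta$ is tight, so it belongs to $V$. Differentiating in $X$ gives $[X,[Y,W]]_\delta\in V$, by Lemma 3.1. Lemma 2.3(c) finishes the induction. □

We can now prove the necessary condition.

**Theorem 3.7.** *Let $H$ be a non-flat symmetric Hadamard manifold, and let $\Sigma\subset\mathfrak a$ be compact and convex with nonempty interior. Suppose $\tau(\Sigma)<1$. Then:*

(i) *every convex body containing $S=\exp_o\Sigma$ contains $\exp_o(\operatorname{int}\Sigma)$ in its interior;*

(ii) *every pseudoconvex function that is constant on $S$ attains its global minimum there;*

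(iii) *$S$ is not contained in the solution set of any binding (NSIP).*

*Proof.* By Lemma 2.2 it suffices to prove (i). Suppose (i) fails. After a translation we are in the setting of this section, with $\tau_\alpha<1$. Write $\alpha=\beta+\gamma$ as in (4). Since $\gamma$ is basic and $\alpha$ is not, $\gamma\ne\pm\alpha$.

Fix a small $X\in\mathfrak a$ and then a small $Y\in C\cap\mathfrak p_\gamma$. By Lemma 2.3(b), $\langle\nu,\Psi^\infty_X(Y,0)\rangle=0$. Hence, by (5), the linear functional

$$\ell_X(W)=\frac{d}{dt}\Big|_{t=0}\langle\nu,\Psi^\infty_X(Y,tW)\rangle$$

is nonnegative on $C$, and so on $K$. Lemma 3.6(a) gives $\ell_X(P_\beta W)\ge0$ for all $W\in C$.

We compute this number. A monomial of degree $j$ in $Y$ and degree one in $W_\beta$ is tight in the $\alpha$-component exactly when $j=1$.

If $\beta/2$ is a root, then $\beta$ and $\gamma$ are linearly independent. Otherwise $\beta+\gamma\in\Delta$ would force $\gamma=-\beta/2=-\alpha$. It follows that $\alpha\notin\pm\beta/2+\mathbb Z\gamma$, so $\ell_X$ vanishes on $\mathfrak p_{\beta/2}$ by Lemma 2.4. In all cases,

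$$0\le\ell_X(P_\beta W)=\langle\nu,b_X(Y,W_\beta)\rangle.$$

The same inequality holds with $-X$ in place of $X$. Since $b_{-X}=-b_X$, the right side is zero.

By Lemmas 3.5 and 3.6(b), we conclude that $\langle\nu,b_X(Y,W)\rangle=0$ for all $Y\in\mathfrak p_\gamma$, all $W\in\mathfrak p_\beta$ and all small $X$. Lemma 3.1 then gives $\nu\perp[X,[Y,W]]$. By Lemma 2.3(c), $\nu\perp\mathfrak p_\alpha$, a contradiction. □

## 4. Characterization of the flat solution sets of (NSIP)

We first convert convex bodies into programs. We need the following case of a theorem of Perelman and of Alexander and Bishop [2]; see [14, Theorem 3.3.1]. If the sectional curvature is at least $-k^2$, with $k>0$, and $B$ is a compact convex body, then $w=\sinh(k\,d(\cdot,\partial B))$ satisfies $w''\le k^2w$ in the barrier sense along unit speed geodesics in $\operatorname{int}B$.

**Lemma 4.1.** *Let $B,B'$ be compact convex bodies with disjoint interiors, and let $S_0\subset B\cap B'$ be nonempty, compact and convex. Then $S_0$ is the solution set of a binding (NSIP) with one constraint and a Slater point, and (GCQ) holds at every solution.*

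*Proof.* Choose $R$ such that $u=R-d(\cdot,o)^2$ is positive on $B$, and put $\chi_B=w^au^{1-a}$ with $0<a<1$. Since $u''\le-2$ and geometric means are concave and increasing,

$$\chi_B''\le\big(ak^2-2(1-a)/R\big)\chi_B.$$

For small $a$, the function $\chi_B$ is therefore concave on $B$. It vanishes exactly on $\partial B$.

Define $\phi_B=-\chi_B^{1/a}=-wu^{(1-a)/a}$ on $B$, and $\phi_B=d(\cdot,B)$ outside $B$. This function is locally Lipschitz and has convex sublevel sets. Near a point off $\partial B$, it is a smooth function with positive derivative of one of the convex functions $-\chi_B$ and $d(\cdot,B)$. This gives the pseudoconvexity implication at such points.

Now let $p\in\partial B$ and $\phi_B(q)<0$. At points of differentiability $p'\notin\partial B$ near $p$, the gradient of $\phi_B$ is bounded away from zero, because distance functions have unit gradients. It has nonpositive inner product with $\exp_{p'}^{-1}q'$ for all $q'$ in a fixed neighborhood of $q$. So every limit $\xi$ of such gradients satisfies $\langle\xi,\exp_p^{-1}q\rangle<0$. Since $\partial B$ is a null set, $\partial_c\phi_B(p)$ is the convex hull of these limits [9, Theorem 2.5.1]. Hence $\phi_B$ is pseudoconvex.

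For large $M$, the set $B''=\{p\in B':d(p,S_0)\le M\chi_{B'}(p)\}$ is a compact convex body with $B''\cap\partial B'=S_0$. Since $B\cap B'\subset\partial B'$, we have $B\cap B''=S_0$. Also $B''$ misses $\operatorname{int}B$. The problem

$$\min\ \phi_B(p)\quad\text{subject to}\quad\phi_{B''}(p)\le0$$

therefore has optimal value $0$ and solution set $S_0$. It is binding and has a Slater point.

At a solution $p$, pseudoconvexity gives a vector $v_0$ with $\langle\xi,v_0\rangle<0$ for all $\xi\in\partial_c\phi_{B''}(p)$. So this compact convex set generates a closed cone. If $v$ lies in the polar of that cone, then $v+\varepsilon v_0$ is a feasible direction for every $\varepsilon>0$. This proves (GCQ). □

**Lemma 4.2.** *Let $\alpha,\beta\in\Delta$ and $0<\sigma<\omega_\alpha(\beta)$. There are a smooth function $u$ on $\mathfrak a$, positive on $\Sigma$, and $\eta>0$ such that, wherever $u>0$,*

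$$\beta(X)^2-\sigma\alpha(X)^2-(1-\sigma)\frac{\operatorname{Hess}u(X,X)}{u}\ge\eta|X|^2\qquad\forall X\in\mathfrak a.$$

*Proof.* By hypothesis, the quadratic form $Q=(\sigma\alpha^2-\beta^2)/(1-\sigma)$ is less than $\pi^2$ on $\Sigma-\Sigma$. We claim that some linear form $\ell$ satisfies $Q\le\ell^2$ on $\mathfrak a$ and $|\ell|<\pi$ on $\Sigma-\Sigma$.

If $Q\le0$, take $\ell=0$. Otherwise the set

$$E=\Big\{X:\sqrt\sigma\,\alpha(X)\ge\sqrt{\beta(X)^2+(1-\sigma)\pi^2}\Big\}$$

is nonempty, closed, convex and disjoint from the symmetric compact convex set $\Sigma-\Sigma$. Strict separation gives $\ell$ with $|\ell|<\pi$ on $\Sigma-\Sigma$ and $\ell\ge\pi$ on $E$. If $Q(X)>0$, one of $\pm\pi X/\sqrt{Q(X)}$ lies in $E$, so $\ell(X)^2\ge Q(X)$. This proves the claim.

Choose $\ell_0\in\mathbb R$ with $|\ell-\ell_0|<\pi/2$ on $\Sigma$, and put $u(x)=\cos(\ell(x)-\ell_0)-\varepsilon|x|^2$. For small $\varepsilon>0$ this is positive on $\Sigma$. Moreover $u\le1$ and $\operatorname{Hess}u+\ell^2u\le-2\varepsilon|\cdot|^2$. The lemma follows with $\eta=2\varepsilon(1-\sigma)$. □

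The next proof combines Hessian estimates in Fermi coordinates with a continuity argument, as Qiu [15] does for short segments. Here $S$ cannot be shrunk, so we rescale only the normal directions, each at its own rate.

**Theorem 4.3.** *Let $H$ be a non-flat symmetric Hadamard manifold, and let $\Sigma\subset\mathfrak a$ be compact and convex with nonempty interior. If $\tau(\Sigma)>1$, then $S=\exp_o\Sigma$ is the solution set of a binding (NSIP) with one constraint and a Slater point, and (GCQ) holds at every solution.*

*Proof.* Choose $\alpha$ with $\tau_\alpha>1$. Choose an orthonormal basis $\nu,\nu_1,\dots,\nu_n$ of $\mathfrak a^\perp$ with $\nu\in\mathfrak p_\alpha$ and $\nu_i\in\mathfrak p_{\beta_i}$. In Fermi coordinates write $y=h\nu+\sum y_i\nu_i$.

We construct a compact convex body $B$ with $S\subset B\subset\{h\ge0\}$. The same construction for $-\nu$ gives a body $B'$ with $S\subset B'\subset\{h\le0\}$, and Lemma 4.1 then applies.

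*Step 1: a linear model.* Let $\bar\omega(\beta)$ be the minimum of $\sum\omega_\alpha(\gamma_j)$ over decompositions $\beta=\gamma_1+\dots+\gamma_k$ into roots, with $k\ge1$. Put $\sigma(\beta)=(1-\varepsilon)\bar\omega(\beta)+\varepsilon^2$. For small $\varepsilon>0$ we have $0<\sigma(\beta)<\omega_\alpha(\beta)$. Moreover, whenever a root $\delta$ is a sum of $k\ge2$ roots $\gamma_j$,

$$\sum\sigma(\gamma_j)>\sigma(\delta),\qquad\text{and}\qquad\sum\sigma(\gamma_j)\ge(1-\varepsilon)\tau_\alpha>1\ \text{ if }\delta=\alpha. \tag{6}$$

Give $x$ the weight $0$, $h$ the weight $1$, and $y_i$ the weight $\sigma_i=\sigma(\beta_i)$. Derivatives receive the same weights.

The terms of degree at most one in $(y,\dot y)$ in the geodesic equation are given by the Jacobi equation along $F$. They form the *model system*

$$\ddot x=0,\qquad\ddot h=\alpha(\dot x)^2h,\qquad\ddot y_i=\beta_i(\dot x)^2y_i. \tag{7}$$

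By Lemma 2.4 and (6), every other monomial has larger weight than the coordinate in whose equation it occurs. Substitute $h=s\hat h$ and $y_i=s^{\sigma_i}\hat y_i$. As $s\to0$, the geodesic equation in the coordinates $(x,\hat h,\hat y_i)$ then converges to (7), uniformly on compact sets.

*Step 2: two functions.* Let $u_i$ be given by Lemma 4.2 for $\alpha,\beta_i,\sigma_i$. Let $\Sigma'$ be a compact neighborhood of $\Sigma$ on which all $u_i$ are positive. For $x\in\Sigma'$ and $h>0$ put

$$r_i=h^{\sigma_i}u_i(x)^{1-\sigma_i},\qquad t_i=y_i/r_i,\qquad v^2=|\dot x|^2+(\dot h/h)^2.$$

Along solutions of (7) we have $\ddot t_i=\kappa_it_i-2(\dot r_i/r_i)\dot t_i$, where

$$\kappa_i=\beta_i(\dot x)^2-\frac{\ddot r_i}{r_i}=\beta_i(\dot x)^2-\sigma_i\alpha(\dot x)^2-(1-\sigma_i)\frac{\ddot u_i}{u_i}+\sigma_i(1-\sigma_i)\Big(\frac{\dot h}h-\frac{\dot u_i}{u_i}\Big)^2.$$

By Lemma 4.2, there are constants $c_1,c_2>0$ with $\kappa_i\ge c_1v^2$ and $|\dot r_i/r_i|\le c_2v$. Take an even integer $N\ge4$ with $N-1\ge2c_2^2/c_1$. Completing squares gives

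$$(t_i^N)''=Nt_i^{N-2}\Big((N-1)\dot t_i^2-2\frac{\dot r_i}{r_i}t_i\dot t_i+\kappa_it_i^2\Big)\ge c_1t_i^Nv^2,\qquad (t_i^2)''\ge\dot t_i^2-4c_2^2t_i^2v^2.$$

Define

$$f=\sum_i(t_i^N+t_i^2),\qquad g=-\log h+M|x|^2+\eta|t|^2.$$

For large $R$ we have $f''\ge|\dot t|^2+v^2$ on $\{f=R\}$. Also $(-\log h)''=(\dot h/h)^2-\alpha(\dot x)^2$. So for large $M$ and small $\eta>0$ we have $g''\ge\frac12v^2+\eta|\dot t|^2$ on $\{f\le R\}$. Both lower bounds are positive definite in the velocity.

The substitution in Step 1 preserves $f$ and changes $g$ by a constant. The set $\{x\in\Sigma',\ \hat h=1,\ f\le R\}$ is compact. Hence there is $s_0>0$ such that, for $x\in\Sigma'$ and $0<h<s_0$, the Riemannian Hessians satisfy

$$\operatorname{Hess}f>0\ \text{ on }\{f=R\},\qquad\operatorname{Hess}g>0\ \text{ on }\{f\le R\}. \tag{8}$$

*Step 3: the body.* Let $U=\{d(\cdot,S)<r\}$, with $r$ so small that $\overline U\subset\{x\in\Sigma',\ |h|<s_0\}$. The set $U$ is convex. Let $V$ be the connected component of $U\cap\{h>0,\ f<R\}$ that contains the points $(x,h\nu)$ with $x\in\Sigma$ and $0<h<r$.

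The pairs in $V\times V$ whose segment lies in $V$ form a nonempty open set. We show that this set is also closed. Consider such segments whose endpoints converge to two distinct points of $V$. By (8), $g$ is convex along them, hence uniformly bounded above. Since $g\ge-\log h$, the limit segment lies in $U\cap\{h>0,\ f\le R\}$.

The limit segment cannot meet $\{f=R\}$, because $f$ would have an interior maximum there with positive second derivative. So it lies in $V$.

As $V\times V$ is connected, $V$ is convex. Its closure is the required body $B$. □

**Corollary 4.4.** *Let $H$ and $\Sigma$ be as in Theorem 4.3.*

(i) *If $H$ has a non-Euclidean irreducible factor of rank one, then $\exp_o\Sigma$ is the solution set of a binding (NSIP).*

(ii) *Otherwise there is $r^*\in(0,\infty)$ such that $\exp_o(r\Sigma)$ is the solution set of a binding (NSIP) for $0<r<r^*$, and is contained in no such set for $r>r^*$. In particular, the balls in maximal flats that lie in solution sets of binding problems have bounded radius.*

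*Proof.* (i) Let $\alpha$ be an indivisible root of that factor. Every decomposition of $\alpha$ into at least two roots contains $\pm\alpha$ and a further term. Hence $\tau_\alpha>1$.

(ii) As $r\to0$, all $\omega_\alpha(\beta)$ tend to $1$, so $\tau(r\Sigma)>1$ for small $r$. As $r\to\infty$, $\omega_\alpha(\beta)\to0$ whenever $\beta$ is not proportional to $\alpha$. In an irreducible root system of rank at least two, every root $\alpha$ is a sum of two such roots. Hence $\tau(r\Sigma)\to0$.

If $\tau(r\Sigma)\le1$, every term of an optimal decomposition in (1) is less than $1$. Such a term decreases strictly when $r$ increases. So $r^*=\inf\{r:\tau(r\Sigma)\le1\}$ has the stated properties, by Theorems 3.7 and 4.3. □

**Remark 4.5.** Nonempty compact convex subsets of $F$ with empty interior in $F$ are always solution sets of binding problems. Such a set lies in a hyperplane of $F$, which is contained in two opposite horoballs with disjoint interiors. Intersect these horoballs with a large ball and apply Lemma 4.1.

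In the following examples, *realizable* means being the solution set of a binding (NSIP).

**Example 4.6.** Let $H$ be the positive definite matrices of order $n\ge3$, with the affine-invariant metric. Then $x_i=\frac12\log d_i$ are coordinates on the diagonal matrices, and the roots are $x_i-x_j$. Consider the box

$$S=\{\operatorname{diag}(d_1,\dots,d_n):a_i\le d_i\le\kappa_ia_i\},\qquad a_i>0,\quad 1<\kappa_1\le\dots\le\kappa_n.$$

Put $\ell_i=\frac12\log\kappa_i$ and $L=\ell_1+\ell_2$. Then $\Sigma-\Sigma=\prod[-\ell_i,\ell_i]$.

For $\alpha=x_1-x_2$ we have $|\alpha|\le L$ on $\Sigma-\Sigma$, so $\tau_\alpha\ge2\pi^2/(\pi^2+L^2)$.

Conversely, put $l_1=\ell_2$ and $l_j=\ell_1$ for $j\ne1$. The vector with entry $l_j-L$ in position $j$ and $l_j$ elsewhere lies in $\Sigma-\Sigma$. These vectors, applied to the decomposition $x_i-x_j=(x_i-x_k)+(x_k-x_j)$, give the reverse inequality for every root. Therefore

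$$\tau(\Sigma)=\frac{2\pi^2}{\pi^2+L^2}.$$

The box is realizable if $\kappa_1\kappa_2<e^{2\pi}$, and is not if $\kappa_1\kappa_2>e^{2\pi}$. For entries in $[1,\kappa]$, the threshold is $\kappa=e^\pi\approx23.14$. For $n=2$ there is no threshold, by Corollary 4.4(i).

**Example 4.7.** In the same manifold, with $n\ge3$, let $S$ consist of the positive diagonal matrices $P$ with $\|\log P\|_F\le R$. Then $\Sigma-\Sigma$ is the Euclidean ball of radius $R$.

All roots $\beta$ at angle $\pi/3$ to $\alpha$ have the same value $\omega=\omega_\alpha(\beta)$. The root $\alpha$ is a sum of two of them, and every decomposition that avoids $\pm\alpha$ uses at least two of them. So $\tau>1$ if $2\omega>1$, and $\tau<1$ if $2\omega<1$.

The largest eigenvalue of the form $\alpha^2-2\beta^2$ is $\sqrt7-1$. Hence the critical radius is

$$R^*=\frac{\pi}{\sqrt{\sqrt7-1}}\approx2.449.$$

**Example 4.8.** Let $H$ be irreducible of rank at least two, with root system of type $A$, $D$ or $E$. Let $\Sigma=\{x:|\delta(x)|\le r\ \ \forall\delta\in\Delta\}$.

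Normalize $\langle\alpha,\alpha\rangle=2$ and identify $\mathfrak a$ with its dual. If $\langle\alpha,\beta\rangle=1$, the vector $X=\frac{2r}3(2\alpha-\beta)$ lies in $\Sigma-\Sigma$, with $\alpha(X)=2r$ and $\beta(X)=0$. As in Example 4.6, it follows that $\tau(\Sigma)=2\pi^2/(\pi^2+4r^2)$.

The threshold is $r=\pi/2$. The critical polytope is thus the one that defines the complex crown domain of Akhiezer and Gindikin [1].

## 5. Conclusion and future directions

For compact convex sets with nonempty interior in a maximal flat of a non-flat symmetric Hadamard manifold, the number $\tau$ decides whether they can be solution sets of binding pseudoconvex programs, except when $\tau=1$. By Remark 4.5, the lower-dimensional compact flat sets always can. Without rank-one factors, solution sets obey a size bound reminiscent of the Bonnet–Myers theorem, although the curvature is nonpositive.

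Three questions remain. The first is the critical case $\tau=1$, including the box with $\kappa=e^\pi$. The second is the exact threshold for solution sets that are not flat, to which Theorem 3.7 applies only through their flat subsets. The third is whether the appearance of the crown polytope in Example 4.8 has an explanation in complex geometry.
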